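\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\bW}{\mathbf W}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\begin{document}
\title{Mutual Information of the Spectra of Overlapping Submatrices of GOE Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
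We compute the limiting mutual information of the complete spectra of a fixed number of principal submatrices of an $n\times n$ GOE matrix. The index sets are assumed to have positive limiting densities, and their pairwise intersections to have limiting densities. The limit is finite exactly when the limiting Gram matrix of the index sets is nonsingular. In that case we approximate the joint law of all the eigenvalues, in total variation, by the law of independent GOE spectra reweighted by an explicit function of finitely many linear statistics. This includes families in which every submatrix is determined by the others.
\end{abstract}

\section{Introduction}

Let $W=(W_{jk})_{j,k=1}^n$ be a real symmetric matrix whose entries on and above the diagonal are independent centered Gaussian variables with
\begin{equation}
\E W_{jk}^2=1+\delta_{jk}.
\end{equation}
This is the Gaussian Orthogonal Ensemble (GOE). By Wigner's theorem, the empirical eigenvalue distribution of $n^{-1/2}W$ tends to the semicircle law
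\begin{equation}
d\mu(x)=\frac1{2\pi}\sqrt{4-x^2}\,\mathbf 1_{[-2,2]}(x)\,dx .
\end{equation}
Smooth linear eigenvalue statistics have Gaussian fluctuations, and the Chebyshev polynomials diagonalize their covariance \cite{Jo}.

Borodin \cite{B} proved a joint Central Limit Theorem for polynomial statistics of overlapping principal submatrices, and described the limit by correlated Gaussian Free Fields. Li, Reed and Soshnikov \cite{LRS} extended it to Sobolev test functions. Their proof rests on a bilinear form, built from the eigenvectors of two submatrices, which they diagonalized explicitly. Wishart matrices were treated in \cite{DP}. Local statistics behave differently. Asymptotic independence has been proved for the extreme eigenvalues of sufficiently different nested minors \cite{BCEHK}, and for local statistics of pairs of correlated matrices \cite{K}.

Each of these results concerns a chosen class of observables. We ask how much the \emph{complete} spectra of overlapping submatrices reveal about each other. In particular, does the Central Limit Theorem account for all of their dependence?

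There is reason to doubt it. Take four disjoint index sets of equal size, and form the four submatrices that each omit one of them. Every entry of each submatrix occurs in one of the other three. So there is no independent noise that could wash out a dependence between fine details of the spectra. We show that the answer is nevertheless positive. In this example, the mutual information of the four spectra converges to the finite number
\begin{equation}\label{example}
-\frac12\sum_{k\ge1}\log\Big[\big(1-(2/3)^k\big)^3\big(1+3\,(2/3)^k\big)\Big].
\end{equation}

Our starting point is that the bilinear form of \cite{LRS} is the limit of the Gram matrix of the gradients of the eigenvalues. We prove that this convergence is uniform over any family of $\exp(n^{4/3})$ test matrices. Such a family is large enough to approximate a test matrix that depends on all the eigenvalues, and this allows us to use Stein's method in a dimension of order $n$.

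Several ingredients come from earlier work. Gaussian Stein kernels were applied to eigenvalue statistics by Chatterjee \cite{Ch}. Ledoux, Nourdin and Peccati \cite{LNP} showed that a Hilbert--Schmidt bound on a Stein kernel controls entropy, with only a logarithmic dependence on a priori regularity, and we adapt their smoothing idea. Our use of the Carbery--Wright inequality follows \cite{NNP}. Random rotations of eigenvectors in narrow spectral windows appear in \cite{CG}. Eigenvector overlaps of nested minors were studied in \cite{AA,BCEHK}. Likelihood ratios governed by a sequence of simple statistics are familiar from small subgraph conditioning \cite{Ja} and from spiked models \cite{OMH}.

Section 2 contains the statements. Sections 3 and 4 contain the proofs of Theorems \ref{thm-TV} and \ref{thm-MI}. The quoted results are listed in Appendix 1, and the auxiliary estimates are proved in Appendices 2 and 3.

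\section{Statement of Main Results}

Fix $d\ge2$, and let $B_1,\dots,B_d\subset\{1,\dots,n\}$ be deterministic sets depending on $n$. Put $n_l=|B_l|$ and $n_{lr}=|B_l\cap B_r|$. We assume throughout that the limits
\begin{equation}\label{limits}
\gamma_l=\lim_{n\to\infty}\frac{n_l}{n}>0,\qquad \gamma_{lr}=\lim_{n\to\infty}\frac{n_{lr}}n
\end{equation}
exist. Define
\begin{equation}
\rho_{lr}=\frac{\gamma_{lr}}{\sqrt{\gamma_l\gamma_r}},\qquad R_k=\big(\rho_{lr}^{\,k}\big)_{l,r=1}^d,\quad k\ge1 .
\end{equation}
Thus $R_1$ is the limiting Gram matrix of the normalized indicator vectors of the sets $B_l$.

Let $W_l$ be the principal submatrix of $W$ indexed by $B_l$. We label its eigenvalues $\lambda_a$, in increasing order, by $a\in\cI_l=\{l\}\times\{1,\dots,n_l\}$. Let $\Lambda\in\R^N$, $N=n_1+\dots+n_d$, be the vector of all these eigenvalues. We write $\sP_n$ for the law of $\Lambda$. We write $\sQ_n$ for the product of the laws of the $d$ spectra, which is the law of the spectra of independent GOE matrices. The norm $\|\cdot\|_{\TV}$ is normalized as the $L^1$ distance between densities.

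Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind, and set
\begin{equation}
\xi_{l,k}=\sqrt{\frac2k}\left(\Tr T_k\Big(\frac{W_l}{2\sqrt{n_l}}\Big)-\E\Tr T_k\Big(\frac{W_l}{2\sqrt{n_l}}\Big)\right),\qquad \xi_k=(\xi_{l,k})_{l=1}^d .
\end{equation}
These are functions of $\Lambda$. By the Central Limit Theorem, $\xi_1,\xi_2,\dots$ are asymptotically independent Gaussian vectors, with covariances $R_k$ under $\sP_n$ and $I$ under $\sQ_n$. If $\det R_1>0$, the likelihood ratio of the first $K$ limiting vectors is
\begin{equation}
L_K(\xi)=\prod_{k=1}^K(\det R_k)^{-1/2}\exp\Big(\frac12\,\xi_k^T(I-R_k^{-1})\,\xi_k\Big).
\end{equation}

\begin{thm}\label{thm-TV}
Let $W$ be a GOE matrix, and let $B_1,\dots,B_d$ satisfy (\ref{limits}). If $\det R_1>0$, then $\sP_n$ is absolutely continuous with respect to $\sQ_n$ for large $n$, and
\begin{equation}\label{TV}
\lim_{K\to\infty}\limsup_{n\to\infty}\ \E_{\sQ_n}\left|\frac{d\sP_n}{d\sQ_n}-\min\big(L_K(\xi),K\big)\right|=0 .
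\end{equation}
In particular, $\sP_n$ and $\sQ_n$ are mutually contiguous. If $\det R_1=0$, then $\|\sP_n-\sQ_n\|_{\TV}\to2$.
\end{thm}

The mutual information of the spectra, also called their total correlation when $d>2$, is the relative entropy $H(\sP_n|\sQ_n)=\E_{\sP_n}\log(d\sP_n/d\sQ_n)$. It equals $+\infty$ if the density does not exist.

\begin{thm}\label{thm-MI}
Let $W$ be a GOE matrix, and let $B_1,\dots,B_d$ satisfy (\ref{limits}). Then
\begin{equation}\label{MI}
\lim_{n\to\infty}H(\sP_n|\sQ_n)=-\frac12\sum_{k=1}^\infty\log\det R_k\ \in[0,\infty].
\end{equation}
The limit is finite if and only if $\det R_1>0$.
\end{thm}

For $d=2$ the limit is $\frac12\log\sum_{j\ge0}\mathfrak p(j)\rho_{12}^{2j}$, where $\mathfrak p(j)$ is the number of partitions of $j$.

\begin{cor}\label{cor}
In the setting of Theorem \ref{thm-TV}, suppose that $\det R_1>0$.

(a) If another family of index sets has the same sizes $n_l$ and the same limits (\ref{limits}), then the joint law $\sP_n'$ of its spectra satisfies $\|\sP_n-\sP_n'\|_{\TV}\to0$.

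(b) With probability tending to one, the spectra of $d$ independent GOE matrices of sizes $n_1,\dots,n_d$ are the spectra of the submatrices indexed by $B_1,\dots,B_d$ of a single real symmetric matrix.
\end{cor}

Part (a) holds because (\ref{TV}) gives the same approximation for both families. Part (b) holds by contiguity, since the set of realizable spectra has $\sP_n$-probability one. By (a), no statistic of the eigenvalues can asymptotically detect the triple intersections. For instance, the family in (\ref{example}) is indistinguishable from four sets that share two thirds of their elements and are otherwise disjoint.

The proofs depend on the following finite-$n$ version of the bilinear form of \cite{LRS}. For $a=(l,i)$, let $u_a\in\R^n$ be a unit eigenvector of $W_l$ for $\lambda_a$, extended by zeros. Put $x_a=\lambda_a/\sqrt{n_l}$, and define $\tau_a\in[-2,2]$ by $\mu([-2,\tau_a])=i/n_l$.

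\begin{defn}
Let $\rho_{lr}<1$. For $a\in\cI_l$ and $b\in\cI_r$, set
\begin{equation}\label{kernel}
\Gamma^{lr}_{ab}=\langle u_a,u_b\rangle^2,\qquad \bar\Gamma^{lr}_{ab}=\frac{F_{lr}(\tau_a,\tau_b)}{\sqrt{n_ln_r}},\qquad
F_{lr}(x,y)=\sum_{k\ge0}\Big(\frac{n_{lr}}{\sqrt{n_ln_r}}\Big)^{k+1}U_k\Big(\frac x2\Big)U_k\Big(\frac y2\Big).
\end{equation}
\end{defn}

A sequence is \emph{negligible} if it is $O(n^{-D})$ for every $D$. An event holds with \emph{overwhelming probability} if its complement has negligible probability. We write $Y\prec y$, or $Y=O_\prec(y)$, if $\Prob(|Y|>n^\epsilon y)$ is negligible for each $\epsilon>0$, uniformly in any parameters. For matrices, $c:c'=\sum_{a,b}c_{ab}c'_{ab}$. The constants $C$ and $c_0>0$ do not depend on $n$ and may change from line to line, and $n$ is always large.

\begin{lem}\label{lem-overlap}
Let $\rho_{lr}<1$. Uniformly over deterministic sets $\cC$ of at most $\exp(n^{4/3})$ real $n_l\times n_r$ matrices with $\|c\|_{\HS}\le1$,
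\begin{equation}\label{overlap}
\max_{c\in\cC}\big|c:(\Gamma^{lr}-\bar\Gamma^{lr})\big|\prec n^{-1/20}.
\end{equation}
In particular, $\|\Gamma^{lr}-\bar\Gamma^{lr}\|\prec n^{-1/20}$ in operator norm.
\end{lem}

\begin{rem}
The kernel $F_{lr}$ is due to \cite[Lemma 2.5]{LRS}. That lemma gives convergence for one test matrix $c_{ab}=n^{-1}f(x_a)g(x_b)$, where $f$ and $g$ are fixed Sobolev functions. No regularity of $c$ is assumed in (\ref{overlap}). We have not optimized the exponents.
\end{rem}

\begin{rem}
The proofs use the orthogonal invariance of the GOE. We do not treat other Wigner matrices or a growing number of submatrices.
\end{rem}

\section{Proof of Theorem \ref{thm-TV}}

Suppose first that $R_1\alpha=0$ for a unit vector $\alpha$. Then $\alpha\cdot\xi_1$ tends to zero in $\sP_n$-probability, while it is standard Gaussian under $\sQ_n$. This proves the last assertion of the theorem.

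\subsection{Stein's Method}

Let $\kappa\in(0,1]$ be the smallest eigenvalue of $R_1$. Then $\rho_{lr}\le1-\kappa$ for $l\ne r$, and $R_k\ge\kappa$ for all $k$ by the Schur product theorem. We take Lemma \ref{lem-overlap} for granted until Subsection \ref{sub-overlap}.

Let $\Gamma$ and $\bar\Gamma$ be the $N\times N$ matrices with identity diagonal blocks and off-diagonal blocks (\ref{kernel}). The matrix $\Gamma$ is the Gram matrix of the projections $u_au_a^T$, so $0\le\Gamma\le d$.

Consider the operator on $L^2(\mu)^d$ with identity diagonal blocks and off-diagonal kernels $F_{lr}$. In the orthonormal basis $U_k(x/2)$ it is the direct sum of the finite-$n$ versions of $R_1,R_2,\dots$, so it is at least $\kappa-o(1)$. Its compression to the step functions with jumps at the points $\tau_a$ is within $O(n^{-2/3})$ of $\bar\Gamma$. Together with Lemma \ref{lem-overlap}, this gives
\begin{equation}\label{elliptic}
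\bar\Gamma\ge\kappa-o(1),\qquad\text{and}\qquad \Gamma\ge\kappa/2\ \text{ with overwhelming probability}.
\end{equation}

We will perturb the submatrices by a Gaussian noise whose covariance imitates $\bar\Gamma$. Let $\mathbb H$ be the space of tuples $X=(X_1,\dots,X_d)$ of real symmetric matrices indexed by $B_1,\dots,B_d$, with inner product $X\cdot X'=\frac12\sum_l\Tr X_lX_l'$. A standard Gaussian vector $Z\in\mathbb H$ consists of independent GOE matrices. The tuple $\bW=(W_1,\dots,W_d)$ is a Gaussian vector, in general degenerate. Its covariance $\Sigma$ has identity diagonal blocks.

If $u_a$ are the eigenvectors of the components of $X$, then the vectors $e_a=\sqrt2\,u_au_a^T$, placed in the corresponding components, are orthonormal in $\mathbb H$. At $X=\bW$ we have
\begin{equation}\label{SigmaGamma}
e_a\cdot\Sigma e_b=\Gamma_{ab}.
\end{equation}

The series $F_{lr}$ converges uniformly in a fixed complex neighborhood of $[-2,2]^2$. We multiply it by a fixed symmetric smooth cutoff, equal to one near this square. Its Fourier transform then decays rapidly, uniformly in $n$. Define a symmetric operator on $\mathbb H$ by
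\begin{align}
A^0(X)&=I+\sum_{l\ne r}\ \sum_{a\in\cI_l,\,b\in\cI_r}\frac{F_{lr}(x_a,x_b)}{\sqrt{n_ln_r}}\,e_a\otimes e_b\nonumber\\
&=I+\sum_{l\ne r}\frac2{\sqrt{n_ln_r}}\iint\widehat F_{lr}(s,s')\,e^{isX_l/\sqrt{n_l}}\otimes e^{is'X_r/\sqrt{n_r}}\,ds\,ds' .
\end{align}
The second expression shows that $A^0$ is smooth and that $\|A^0-I\|_{\HS}\le C$. By Duhamel's formula, the derivative of $A^0$ in any unit direction has Hilbert--Schmidt norm at most $C/n$.

Choose a smooth $1$-Lipschitz function $\vartheta\ge\kappa/4$ with $\vartheta(y)=y$ for $y\ge\kappa/2$, and set $A=\vartheta(A^0)$. This operation is $1$-Lipschitz for the Hilbert--Schmidt norm, and $\dim\mathbb H\le dn^2$. Hence, everywhere on $\mathbb H$,
\begin{equation}\label{Abounds}
\kappa/4\le A\le C,\qquad \|\nabla A\|_{\HS}^2:=\sum_j\|\partial_jA\|_{\HS}^2\le C .
\end{equation}
The map $A$ is equivariant under separate orthogonal conjugations of the components of $X$. The operator $A-I$ vanishes on the orthogonal complement of the $e_a$. The matrix $\mathsf A_{ab}=e_a\cdot Ae_b$ depends only on the eigenvalues. By rigidity (\ref{rigidity}) and (\ref{elliptic}),
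\begin{equation}\label{AA0}
A(\bW)=A^0(\bW)\ \text{ with overwhelming probability},\qquad \|\mathsf A(\Lambda)-\bar\Gamma\|_{\HS}\prec n^{-2/3}.
\end{equation}

Let $Z$ be independent of $W$, and let $\sP_{n,t}$ be the joint law of the spectra of
\begin{equation}
\bW_t=\sqrt{1-t}\,\bW+\sqrt t\,A(\bW)^{1/2}Z .
\end{equation}
Put $t_0=\exp(-n^{1/50})$. The following crude estimates are proved in Appendix 3.

\begin{prop}\label{prop-crude}
(a) The sequence $\|\sP_n-\sP_{n,t_0}\|_{\TV}$ is negligible.

(b) If $s\ge n^{15}$ and $\sQ_n(S)\le e^{-s}$, then $\sP_n(S)\le2\exp(-s/n^8)$. In particular, $\sP_n\ll\sQ_n$.
\end{prop}

The main step takes us from time $t_0$ to times of order one. Set $\omega(y)=y\log^{3/2}(e^3/y)$. This function is increasing and concave on $[0,2]$.

\begin{prop}\label{prop-stein}
There is a negligible sequence $\beta_n\in(0,1]$ such that, for every Borel set $S\subset\R^N$, the function $y(t)=\sP_{n,t}(S)+\beta_n$ satisfies
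\begin{equation}\label{ode}
|y'(t)|\le C\big(t^{-1/2}+n^{-1/25}\,t^{-1}\big)\,\omega(y(t)),\qquad t_0\le t\le 1/2 .
\end{equation}
\end{prop}

\begin{proof}
Let $g(X)$ be the indicator of the event that the spectra of $X$ lie in $S$. For a positive operator $\Xi$ on $\mathbb H$, put
\[
h(X,\Xi)=\E\, g\big(\sqrt{1-t}\,X+\sqrt t\,\Xi^{1/2}Z\big).
\]
Then $\sP_{n,t}(S)=\E h(\bW,A(\bW))$. We write $\nabla$ for derivatives of $h$ in $X$ at fixed $\Xi$. The heat equation gives
\begin{equation}\label{heat}
2(1-t)\,\partial_th=\Xi:\nabla^2h-X\cdot\nabla h,\qquad \partial_\Xi h=\frac t{2(1-t)}\nabla^2h .
\end{equation}
From now on $h$ and its derivatives are evaluated at $(X,A(X))$.

Differentiate the Gaussian density. This bounds $\|\nabla^jh\|_{\HS}$ by $\sqrt{j!}\,(\|A^{-1}\|/t)^{j/2}$ times the norm of the projection of $Z\mapsto g(\sqrt{1-t}X+\sqrt tA^{1/2}Z)$ on the $j$th Wiener chaos. By (\ref{level}),
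\begin{equation}\label{hbounds}
\|\nabla^jh\|_{\HS}\le Ct^{-j/2}\omega(h)\quad(1\le j\le3),\qquad \|\nabla^4h\|_{\HS}\le Ct^{-2}.
\end{equation}

By (\ref{heat}), the Jacobian of the vector field $v(X)=\nabla h(X,A(X))$ is
\[
Dv=\nabla^2h+\mathcal E,\qquad \mathcal E_{ij}=\frac t{2(1-t)}\sum_{p,q}\partial_{ipq}h\ \partial_jA_{pq}.
\]
The matrix $\mathcal E$ is a product of two matrices whose Hilbert--Schmidt norms are controlled by (\ref{Abounds}) and (\ref{hbounds}). So its trace norm is at most $Ct^{-1/2}\omega(h)$. Gaussian integration by parts gives $\E[\bW\cdot v(\bW)]=\E[\Sigma:Dv(\bW)]$. Therefore
\begin{equation}\label{stein}
2(1-t)\,y'(t)=\E\big[(A-\Sigma):Dv-A:\mathcal E\big].
\end{equation}

We next use the symmetry of $v$, which is equivariant because $g$ is invariant and $A$ is equivariant. Let $X$ have simple spectra, and let $l\ne r$. The component $v_l$ is unchanged when $X_r$ is conjugated. Hence the block $\partial v_l/\partial X_r$ vanishes on the tangent space to the orbit of $X_r$, which is the orthogonal complement of $\{e_b\}_{b\in\cI_r}$. Also, $v_l$ commutes with the reflections $I-2u_au_a^T$, $a\in\cI_l$, so it lies in the span of $\{e_a\}_{a\in\cI_l}$. This span does not depend on $X_r$, so it contains the range of $\partial v_l/\partial X_r$.

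Since $\Sigma-I$ has zero diagonal blocks, these two facts and (\ref{SigmaGamma}) show that, almost surely,
\[
(A-\Sigma):Dv=\sum_{a,b}(\mathsf A-\Gamma)_{ab}\ e_a\cdot Dv\,e_b .
\]
Put $c_{ab}=e_a\cdot\nabla^2h\,e_b$. The operator norms of $A$ and $\Gamma$ are bounded, so (\ref{stein}) yields
\begin{equation}\label{stein2}
|y'(t)|\le\E\big|c(\Lambda):(\mathsf A(\Lambda)-\Gamma)\big|+Ct^{-1/2}\,\E\,\omega(h).
\end{equation}

By equivariance, $c$ is a deterministic function of the eigenvalues, and it can be computed at diagonal $X$. By (\ref{Abounds}), (\ref{heat}) and (\ref{hbounds}), it is $Ct^{-3/2}$-Lipschitz for the Hilbert--Schmidt norm. Take a $t_0^3$-net of the ordered vectors $\lambda$ with $|\lambda|\le n^2$. It can be chosen with at most $(3n^2t_0^{-3})^N\le\exp(n^{4/3})$ points. Apply Lemma \ref{lem-overlap} to the blocks of the matrices $c(\lambda)/\|c(\lambda)\|_{\HS}$, where $\lambda$ is in the net and $c(\lambda)\ne0$. In view of (\ref{AA0}), we obtain
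\[
\big|c(\Lambda):(\mathsf A(\Lambda)-\Gamma)\big|\le n^{-1/25}\|c(\Lambda)\|_{\HS}+Cn\,t_0
\]
outside an event whose probability is negligible, uniformly in $S$ and $t$. On that event the left side is at most $Cn/t$.

So the first term in (\ref{stein2}) is at most $Cn^{-1/25}t^{-1}(\E\,\omega(h)+\beta_n)$ for a negligible sequence $\beta_n$. Finally, $\E\,\omega(h)\le\omega(y)$ by Jensen's inequality, and $\beta_n\le y\le\omega(y)$.
\end{proof}

The inequality (\ref{ode}) remains true if $\beta_n$ is enlarged. We take $\beta_n$ to dominate also the negligible errors in (\ref{AA0}) and Proposition \ref{prop-crude}(a). Since $\omega$ is bounded, integration of (\ref{ode}) gives
\begin{equation}\label{close}
\|\sP_n-\sP_{n,t}\|_{\TV}\le C\big(\sqrt t+n^{-1/50}\big),\qquad t_0\le t\le1/2 .
\end{equation}
The advantage of $\bW_t$ over $\bW$ is that its components contain independent noise.

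\begin{prop}\label{prop-mehler}
Let $0<t\le1/2$ and $\theta=\sqrt{1-\kappa t/4}$. There are random probability densities $m_1,\dots,m_d$, where $m_l$ is a density with respect to the law of the $l$th spectrum, such that
\[
\frac{d\sP_{n,t}}{d\sQ_n}=\E\,[m_1\otimes\dots\otimes m_d].
\]
Let $m_l^D$ be the orthogonal projection of $m_l$ on the symmetric polynomials of degree at most $D$. Then, for all $s>0$,
\begin{equation}\label{mehler}
\Prob\big(\|m_l\|_2^2>s\big)\le \frac{e^{C/t}}s+\beta_n,\qquad
\Prob\big(\|m_l-m_l^D\|_2^2>s\big)\le\frac1s\sum_{j>D}\mathfrak p(j)\theta^{2j}+\beta_n .
\end{equation}
\end{prop}

\begin{proof}
The tuple $\bW_t$ has the law of $\theta Y+\sqrt{1-\theta^2}\,Z'$, where $Z'$ is an independent standard Gaussian vector and
\[
\theta Y=\sqrt{1-t}\,\bW+\sqrt t\,\big(A(\bW)-\kappa/4\big)^{1/2}Z .
\]
The diagonal blocks of $A^0$ are identities. Hence, by (\ref{AA0}), each $Y_l$ can be coupled to equal a GOE matrix outside an event of probability $\beta_n$.

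Given $Y$, the $d$ spectra are independent. We average Mehler's formula over conjugations, and find that the $l$th spectrum has density
\[
m_l=\sum_{j\ge0}\theta^j\sum_\alpha H_{j\alpha}(Y_l)\,H_{j\alpha}.
\]
Here the $H_{j\alpha}$ form an orthonormal basis of the conjugation invariant part of the $j$th Wiener chaos of the GOE. An element of this space is determined by its leading part, which is a homogeneous symmetric polynomial of degree $j$ in the eigenvalues. So the space has dimension at most $\mathfrak p(j)$. It remains to apply Markov's inequality and the bound $\sum_j\mathfrak p(j)\theta^{2j}=\prod_k(1-\theta^{2k})^{-1}\le e^{C/t}$.
\end{proof}

We can now prove (\ref{TV}). Let $\sQ$ be the law of an infinite sequence of independent standard Gaussian vectors in $\R^d$. The matrices $R_k$ tend to $I$ geometrically. By Kakutani's theorem, $L_K$ converges in $L^1(\sQ)$ to a strictly positive limit $L$, which is the density of $\bigotimes_k\mathcal N(0,R_k)$ with respect to $\sQ$. Write $p_n=d\sP_n/d\sQ_n$.

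Fix a small $\delta>0$ and take $t=\delta^2$. By (\ref{mehler}), there are $D$ and $C_\delta$, independent of $n$, such that the event
\[
\Omega=\big\{\|m_l\|_2\le C_\delta\ \text{ and }\ \|m_l-m_l^D\|_2\le\delta\ \text{ for all } l\big\}
\]
has probability at least $1-\delta$. Put $q_n=\E[\mathbf 1_\Omega\, m_1^D\otimes\dots\otimes m_d^D]$. Since $\|m_l\|_1=1$, the estimate (\ref{close}) gives
\begin{equation}\label{qn}
\|p_n-q_n\|_{L^1(\sQ_n)}\le C\delta,\qquad \|q_n\|_{L^2(\sQ_n)}\le C_\delta^d .
\end{equation}

The function $q_n$ is a polynomial of degree at most $dD$ in $\xi_1,\dots,\xi_D$. Under $\sQ_n$, the moments of these variables converge to those of a nondegenerate Gaussian vector. So the coefficients of $q_n$ are bounded, and every subsequence has a further subsequence along which $q_n$ converges to a polynomial $q$.

Test the first inequality in (\ref{qn}) against bounded continuous functions of finitely many $\xi_k$, and apply the Central Limit Theorem under $\sP_n$ and $\sQ_n$. We get $\|L-q\|_{L^1(\sQ)}\le C\delta$. Along the subsequence, therefore,
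\[
\limsup_n\E_{\sQ_n}|p_n-\min(L_K,K)|\le C\delta+\E_\sQ|q-\min(L_K,K)|\le 2C\delta+\E_\sQ|L-\min(L_K,K)| .
\]
The last bound does not depend on the subsequence. Letting $\delta\to0$ and then $K\to\infty$ proves (\ref{TV}).

It follows that $p_n$ converges in distribution under $\sQ_n$ to $L$. Since $L>0$ and $\E_\sQ L=1$, Le Cam's first lemma gives mutual contiguity.

\subsection{The Overlap Matrix}\label{sub-overlap}

In this subsection we prove Lemma \ref{lem-overlap}, assuming only that $\rho_{lr}<1$. We write $\Gamma,\bar\Gamma,F$ for $\Gamma^{lr},\bar\Gamma^{lr},F_{lr}$. The indices $a,a'$ range over $\cI_l$, and $b,b'$ range over $\cI_r$. The following three estimates are proved in Appendix 2.

\begin{prop}\label{prop-three}
(a) $\max_{a,b}\Gamma_{ab}\prec n^{-1}$.

(b) Let $\eta=n^{-3/5}$. Simultaneously for all $z,z'\in[-2,2]\pm i\eta$,
\[
\frac1{\sqrt{n_ln_r}}\sum_{a,b}\frac{\Gamma_{ab}}{(z-x_a)(z'-x_b)}=\iint\frac{F(x,y)\,d\mu(x)\,d\mu(y)}{(z-x)(z'-y)}+O_\prec(n^{-1/10}).
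\]

(c) Let $N_\delta$ be the number of ordered pairs $b\ne b'$ with $|\lambda_b-\lambda_{b'}|\le\delta$. Then $\E N_\delta\le n^2\delta^2$ for all $\delta>0$, and $N_\delta\prec n^2\delta^2$ for $\delta\ge1/n$.
\end{prop}

Let $M=\lfloor n^{9/20}\rfloor$. Split $\cI_l$ into blocks $I$ of consecutive indices, with $M\le|I|\le2M$. Split $[-2,2]$ into the corresponding consecutive intervals $\hat I$, with $\mu(\hat I)=|I|/n_l$. Let $\Pi$ be the orthogonal projection on the vectors that are constant on each block. Define $J$, $\hat J$ and $\Pi'$ in the same way for $\cI_r$. The reciprocal of the semicircle density is integrable, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{lengths}
\sum_I|\hat I|^2+\sum_J|\hat J|^2\le CM/n .
\end{equation}
We first treat the block averages of $\Gamma$.

\begin{prop}\label{prop-block}
$\|\Pi\Gamma\Pi'-\bar\Gamma\|_{\HS}\prec n^{-1/20}$.
\end{prop}

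\begin{proof}
Let $\chi_I$ be the convolution of $\mathbf 1_{\hat I}$ with the Poisson kernel of width $\eta$. Then
\[
|\chi_I(x)-\mathbf 1_{\hat I}(x)|\le \frac{C\eta}{\eta+\operatorname{dist}(x,\partial\hat I)} .
\]
By (\ref{rigidity}), $\sum_a|\chi_I(x_a)-\mathbf 1_{a\in I}|\prec n\eta\le M$. Also $\int|\chi_I-\mathbf 1_{\hat I}|\,d\mu\prec\eta$. Integrate Proposition \ref{prop-three}(b) over $\hat I\times\hat J$, with the four choices of signs, and use Proposition \ref{prop-three}(a) to remove the smoothing. The result is
\[
\sum_{a\in I,\,b\in J}\Gamma_{ab}=\sqrt{n_ln_r}\iint_{\hat I\times\hat J}F\,d\mu\,d\mu+O_\prec\big(M\eta+n^{9/10}|\hat I||\hat J|\big).
\]
The kernel $F$ is Lipschitz. Hence, for $a\in I$ and $b\in J$,
\[
(\Pi\Gamma\Pi'-\bar\Gamma)_{ab}\prec\frac{|\hat I|+|\hat J|}n+\frac\eta M+\frac{n^{9/10}|\hat I||\hat J|}{M^2}.
\]
By (\ref{lengths}), the three terms have Hilbert--Schmidt norms of order at most $(M/n)^{1/2}$, $n\eta/M$ and $n^{-1/10}$. Each of these is $O(n^{-1/20})$.
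\end{proof}

To treat the oscillations inside the blocks, we rotate the eigenvectors. Let $V_l$ and $V_r$ be the matrices with columns $u_a$ and $u_b$, and give the columns of $V_l$ independent random signs. Then $V_l$ is a Haar distributed orthonormal basis of $\R^{B_l}$. It is independent of the spectrum of $W_l$ and of the entries of $W$ outside $B_l\times B_l$.

For $O$ in the block diagonal group $\mathbb G=\prod_ISO(|I|)$, let $W^O$ be obtained from $W$ by replacing $V_l$ with $V_lO$, while keeping that spectrum and those entries. For each fixed $O$,
\begin{equation}\label{invariance}
(V_lO,W^O)\ \text{ has the law of }\ (V_l,W).
\end{equation}
The rotation changes $W_r$, but it barely moves most of its eigenvectors.

\begin{prop}\label{prop-stable}
Let $O$ be Haar distributed on $\mathbb G$ and independent of $(V_l,W)$. Let $V_r^O$ be the eigenvector matrix of $(W^O)_r$. With a suitable choice of the signs of its columns, $\|V_r^O-V_r\|_{\HS}\prec M$.
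\end{prop}

\begin{proof}
Let $\zeta$ be the principal logarithm of $O$. It is antisymmetric and block diagonal, and $\|\zeta\|\le\pi$. Consider the path $W(s)=W^{\exp(s\zeta)}$, $0\le s\le1$. With all eigenvectors taken at time $s$, we have $u_b^T\dot W(s)u_{b'}=\zeta:\Theta$, where $\Theta$ is block diagonal with entries
\[
\Theta_{aa'}=(\lambda_{a'}-\lambda_a)\langle u_a,u_b\rangle\langle u_{a'},u_{b'}\rangle,\qquad a,a'\in I .
\]
By (\ref{invariance}), for fixed $s$ the matrix $\Theta$ is independent of $\zeta$. By Proposition \ref{prop-three}(a), (\ref{rigidity}) and (\ref{lengths}),
\[
\|\Theta\|_{\HS}^2\prec n^{-2}\sum_IM^2\,n|\hat I|^2\le CM^3/n^2 .
\]

The law of $\zeta$ is invariant under conjugation by $\mathbb G$. On $\mathbb G$, the function $O'\mapsto(O'\zeta O'^T):\Theta$ has mean zero and is $2\pi\|\Theta\|_{\HS}$-Lipschitz. Hence (\ref{conc}) gives $\zeta:\Theta\prec M/n$. Set $\alpha(s)=\max_{b,b'}|u_b^T\dot W(s)u_{b'}|$. Since $\alpha(s)\le2\pi\|W\|$, the same bound holds for all moments of $\alpha(s)$, and Minkowski's inequality yields
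\begin{equation}\label{alpha}
\int_0^1\alpha(s)\,ds\prec M/n .
\end{equation}

Fix $\epsilon>0$ and put $\delta=n^\epsilon M/n$. Call $b$ isolated if, at $s=0$, $|\lambda_b-\lambda_{b'}|>\delta$ for all $b'\ne b$. The eigenvalues are Lipschitz in $s$, and $|\dot\lambda_b|\le\alpha(s)$ for almost every $s$. So, with overwhelming probability, no eigenvalue moves by more than $\delta/4$. For isolated $b$, each distance $|\lambda_b-\lambda_{b'}|$ then stays above half of its initial value, and first order perturbation theory gives
\[
|u_b(1)-u_b(0)|^2\le4\Big(\int_0^1\alpha(s)\,ds\Big)^2\sum_{b'\ne b}\big(\lambda_b(0)-\lambda_{b'}(0)\big)^{-2}.
\]
By Proposition \ref{prop-three}(c) and a dyadic decomposition, the sum of $(\lambda_b-\lambda_{b'})^{-2}$ over all pairs at distance greater than $\delta$ is $O_\prec(n^2)$. By (\ref{alpha}), the isolated indices thus contribute $O_\prec(M^2)$ to $\|V_r^O-V_r\|_{\HS}^2$. The other indices contribute at most $4N_\delta\prec n^{2\epsilon}M^2$. Since $\epsilon$ is arbitrary, the proposition follows.
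\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-overlap}]
Write $|X|_\cC=\max_{c\in\cC}|c:X|$, and note that $|X|_\cC\le\|X\|_{\HS}$. Fix $\epsilon>0$. We apply the function $\psi(y)=\min(y^2,n^{2\epsilon-1})$ to matrices entrywise. It is even and $2n^{\epsilon-1/2}$-Lipschitz.

By Proposition \ref{prop-three}(a), $\Gamma(W^O)=\psi(O^TV_l^TV_r^O)$ with overwhelming probability. Put $\Psi(O)=\psi(O^TV_l^TV_r)$. Proposition \ref{prop-stable} gives
\begin{equation}\label{step1}
\|\Gamma(W^O)-\Psi(O)\|_{\HS}\prec n^{\epsilon-1/2}M\le n^{\epsilon-1/20}.
\end{equation}

Now condition on $(V_l,W)$. For each $c\in\cC$, the function $O\mapsto c:\Psi(O)$ is $2n^{\epsilon-1/2}$-Lipschitz. By (\ref{conc}) and a union bound,
\begin{equation}\label{step2}
\Prob\big(|\Psi(O)-\E_O\Psi|_\cC>n^{\epsilon-1/20}\big)\le2\exp\big(n^{4/3}-c_0n^{27/20}\big),
\end{equation}
which is negligible.

For $a\in I$, the entry $(O^TV_l^TV_r)_{ab}$ is a coordinate of a uniform point on a sphere in $\R^I$ with squared radius $\sum_{a'\in I}\Gamma_{a'b}\prec M/n$. Its mean square is $(\Pi\Gamma)_{ab}$, and it has sub-Gaussian tails on this scale. So $\E_O\Psi-\Pi\Gamma(W)$ is negligible with overwhelming probability. Together with (\ref{step1}) and (\ref{step2}), and since $\epsilon$ is arbitrary, this proves
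\begin{equation}\label{average}
|\Gamma(W^O)-\Pi\Gamma(W)|_\cC\prec n^{-1/20}.
\end{equation}

The matrix $W^O$ has the law of $W$. So (\ref{average}) reduces (\ref{overlap}) to the same bound for $|\Pi\Gamma-\bar\Gamma|_\cC$. Apply (\ref{average}) again, with $l$ and $r$ exchanged and with the test matrices $\Pi c$, $c\in\cC$. This reduces the problem to $|\Pi\Gamma\Pi'-\bar\Gamma|_\cC$, which is bounded by Proposition \ref{prop-block}.

For the operator norm, let $\cC$ consist of the rank one matrices formed from $1/4$-nets of the two unit spheres. There are at most $9^{2n}$ of them.
\end{proof}

\section{Proof of Theorem \ref{thm-MI}}

If $\det R_1=0$, then $\|\sP_n-\sQ_n\|_{\TV}\to2$, which forces $H(\sP_n|\sQ_n)\to\infty$. This agrees with (\ref{MI}), because $\det R_k\le1$ for all $k$.

Let $\det R_1>0$. We have shown that $p_n$ converges in distribution under $\sQ_n$ to $L$. Relative entropy is additive over products, and $\Tr R_k=d$. Hence
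\[
\E_\sQ[L\log L]=\sum_kH\big(\mathcal N(0,R_k)\,|\,\mathcal N(0,I)\big)=-\frac12\sum_k\log\det R_k<\infty .
\]
Now $H(\sP_n|\sQ_n)=\E_{\sQ_n}[p_n\log p_n]$, and the function $x\log x$ is bounded below. So it suffices to prove that
\begin{equation}\label{UI}
\lim_{s\to\infty}\limsup_{n\to\infty}\E_{\sP_n}\big[\log p_n\,;\ \log p_n>s\big]=0 .
\end{equation}
Put $s_n=\min(n^{1/25},\log(1/\beta_n))$. Since $\beta_n$ is negligible, $s_n/\log n\to\infty$.

\begin{prop}\label{prop-tail}
If $0\le s\le s_n$ and $\sQ_n(S)\le e^{-s}$, then $\sP_n(S)\le Ce^{-c_0s}$.
\end{prop}

\begin{proof}
We may assume that $s$ exceeds a large constant. Take $t=C_1/s\in[t_0,1/2]$, where $C_1$ is so large that $e^{C/t}\le e^{s/(4d)}$ in (\ref{mehler}). Outside an event of probability $d(e^{-s/(4d)}+\beta_n)$, we have $\|m_l\|_2^2\le e^{s/(2d)}$ for all $l$. In that case the Cauchy--Schwarz inequality bounds the integral of $m_1\otimes\dots\otimes m_d$ over $S$ by $e^{s/4}e^{-s/2}$. Since $\beta_n\le e^{-s}$, the function $y$ of Proposition \ref{prop-stein} satisfies $y(t)\le Ce^{-c_0s}$.

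Set $\ell=\log(e^3/y)$. Then $(\ell^{-1/2})'=y'/(2\omega(y))$, and (\ref{ode}) gives
\[
\ell(t_0)^{-1/2}\le\ell(t)^{-1/2}+C\big(\sqrt t+n^{-1/50}\big)\le Cs^{-1/2}.
\]
Hence $y(t_0)\le e^{3-c_0s}$. By Proposition \ref{prop-crude}(a) and the choice of $\beta_n$, we have $\sP_n(S)\le y(t_0)$.
\end{proof}

By Markov's inequality, $\sQ_n(\log p_n>s)\le e^{-s}$. Propositions \ref{prop-tail} and \ref{prop-crude}(b) therefore give
\[
\sP_n(\log p_n>s)\le
\begin{cases}
Ce^{-c_0s},&0\le s\le s_n,\\
Ce^{-c_0s_n},&s_n\le s\le n^{15},\\
2e^{-s/n^8},&s\ge n^{15}.
\end{cases}
\]
Since $n^{15}e^{-c_0s_n}\to0$, integration in $s$ proves (\ref{UI}). Theorem \ref{thm-MI} follows. \qed

\section{Appendix 1}

We state here the known results used in the proofs.

\medskip\noindent\emph{Central Limit Theorem} (\cite[Theorem 2$'$ and Proposition 3]{B}; see also \cite[Theorem 2.1]{LRS}). Assume (\ref{limits}) and fix $K$. Under $\sP_n$, the vectors $\xi_1,\dots,\xi_K$ converge, in distribution and with all moments, to independent centered Gaussian vectors with covariances $R_1,\dots,R_K$. The case of a single set gives the corresponding statement under $\sQ_n$.

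\medskip\noindent\emph{Local semicircle law and rigidity} (\cite{EYY}; see also \cite{BK}). Let $w=w(z)=\int(z-x)^{-1}d\mu(x)$, so that $|w|\le1$ and $w+1/w=z$. Let $G=(z-W_l/\sqrt{n_l})^{-1}$ and fix $\epsilon>0$. For $|\operatorname{Re}z|\le3$ and $n^{\epsilon-1}\le\eta=|\operatorname{Im}z|\le1$,
\begin{equation}\label{local}
\max_{j,k}|G_{jk}-\delta_{jk}w|\prec(n\eta)^{-1/2},\qquad\text{and hence}\qquad\|G\|_{\HS}^2\prec n/\eta .
\end{equation}
With the convention $\tau_{(l,0)}=-2$,
\begin{equation}\label{rigidity}
|x_{(l,i)}-\tau_{(l,i)}|\prec\tau_{(l,i)}-\tau_{(l,i-1)}\le Cn^{-2/3},\qquad
\sup_E\big|\#\{a\in\cI_l:x_a\le E\}-n_l\,\mu((-\infty,E])\big|\prec1 .
\end{equation}
For every $m$, the norm of an $m\times m$ GOE matrix exceeds $2\sqrt m+s$ with probability at most $2e^{-s^2/4}$ \cite{DS}.

\medskip\noindent\emph{Concentration} (\cite[Theorem 5.17]{Me}). Let $O$ be Haar distributed on a product of groups $SO(k)$ with all $k\ge M\ge3$. If $f$ is $1$-Lipschitz for the Hilbert--Schmidt distance between block diagonal matrices, then
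\begin{equation}\label{conc}
\Prob\big(|f(O)-\E f(O)|>s\big)\le2e^{-c_0Ms^2},
\end{equation}
where $c_0>0$ is an absolute constant.

\medskip\noindent\emph{Gaussian inequalities.} Let $Z$ be a standard Gaussian vector. The constants below do not depend on its dimension. Meyer's inequality \cite[Section 1.5]{Nu} states that, for a smooth vector field $\Phi$ and $1<p<\infty$,
\begin{equation}\label{meyer}
\|Z\cdot\Phi-\operatorname{div}\Phi\|_p\le C_p\big\|\,|\Phi|+\|D\Phi\|_{\HS}\big\|_p .
\end{equation}
By hypercontractivity \cite[Section 1.4]{Nu}, the projection $g_j$ of $g$ on the $j$th Wiener chaos satisfies $\|g_j\|_2\le(q-1)^{-j/2}\|g\|_q$ for $1<q\le2$. If $0\le g\le1$ and $\E g=h$, the choice $q=1+1/\log(e^3/h)$ gives
\begin{equation}\label{level}
\|g_j\|_2\le e\,h\log^{j/2}(e^3/h).
\end{equation}
The Carbery--Wright inequality \cite[Theorem 8]{CW} states that a nonzero polynomial $\mathcal J$ of degree at most $D$ satisfies
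\begin{equation}\label{cw}
\Prob\big(|\mathcal J(Z)|\le s\big)\le CD\,\big(s/\E|\mathcal J(Z)|\big)^{1/D}.
\end{equation}

\section{Appendix 2}

This appendix contains the proof of Proposition \ref{prop-three}. Put $\rho=n_{lr}/\sqrt{n_ln_r}$, which is bounded away from one.

\begin{proof}[Proof of (a)]
By symmetry we may assume that $n_l\ge n_r$. Then $q=n_{lr}/n_l\le\rho$. Let $H=W_l/\sqrt{n_l}$, and let $Q$ be the coordinate projection on $B_l\setminus B_r$. Let $f_i$ and $\sigma_i$ be the unit eigenvectors and the eigenvalues of the submatrix of $H$ indexed by $B_l\cap B_r$. Given $W_r$ and $QHQ$, the vectors $y_i=QHf_i$ are independent centered Gaussians with covariance $Q/n_l$.

Take $z=E+i\eta$ with $|E|\le3$ and $\eta=n^{\epsilon-1}$. Let $G=(z-H)^{-1}$, and let $G^{(i)}$ be the resolvent of the compression of $H$ to $f_i^\perp$. The Schur complement formula gives
\[
(f_i^TGf_i)^{-1}=z-\sigma_i-y_i^TG^{(i)}y_i,\qquad G-G^{(i)}=\frac{Gf_if_i^TG}{f_i^TGf_i}.
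\]
The last matrix has trace norm at most $1/\eta$, because $|Gf_i|^2=|\operatorname{Im}f_i^TGf_i|/\eta$. The matrix $G^{(i)}$ is independent of $y_i$. So concentration of Gaussian quadratic forms and (\ref{local}) give
\[
y_i^TG^{(i)}y_i=(1-q)w+O_\prec\big((n\eta)^{-1/2}\big).
\]

With overwhelming probability, every $\sigma_i$ is within $o(1)$ of a number of the form $2\sqrt q\cos\phi$. Moreover,
\[
|z-(1-q)w-2\sqrt q\cos\phi|=|w|^{-1}\,|1-\sqrt q\,e^{i\phi}w|\,|1-\sqrt q\,e^{-i\phi}w|\ge(1-\sqrt q)^2 .
\]
Hence $|f_i^TGf_i|\le C$ with overwhelming probability. By a polynomial grid and continuity, this holds for all $i$ and $E$ at once. Taking $E=x_a$ gives $\langle u_a,f_i\rangle^2\le C\eta$. Thus $\max_{a,i}\langle u_a,f_i\rangle^2\prec1/n$.

Finally, multiply the vectors $y_i$ by independent random signs $\varepsilon_i$. This preserves the joint law of $(W_l,W_r)$, fixes $W_r$, and conjugates $H$ by $Q+\sum_i\varepsilon_if_if_i^T$. It turns $\langle u_a,u_b\rangle$ into $\sum_i\varepsilon_i\langle u_a,f_i\rangle\langle f_i,u_b\rangle$. The conditional variance of this sum is $O_\prec(1/n)$, and Hoeffding's inequality completes the proof.
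\end{proof}

\begin{proof}[Proof of (b)]
Extend $G=(z-W_l/\sqrt{n_l})^{-1}$ and $G'=(z'-W_r/\sqrt{n_r})^{-1}$ by zeros to $n\times n$ matrices. Let $P$ be the coordinate projection on $B_l$, and put $w'=w(z')$. Define
\[
\mathcal G=\frac{\Tr GG'}{\sqrt{n_ln_r}},\qquad g_1=\frac{\Tr G}{n_l},\qquad g_2=\frac{\Tr PG'}{\sqrt{n_ln_r}},\qquad \Phi=GG'P .
\]
The left side of (b) is $\mathcal G$. Since $\int U_k(x/2)(z-x)^{-1}d\mu(x)=w^{k+1}$, the integral on the right side equals $\rho ww'/(1-\rho ww')$.

By (\ref{local}), $g_1=w+O_\prec(n^{-1/5})$ and $g_2=\rho w'+O_\prec(n^{-1/5})$. By (a),
\[
\|GG'\|_{\HS}^2=\sum_{a,b}\frac{\Gamma_{ab}}{|z-x_a|^2|z'-x_b|^2}\prec n/\eta^2 .
\]
The resolvent identity reads $z\mathcal G=g_2+n_l^{-1}n_r^{-1/2}\Tr W\Phi$. The derivative of $\Phi$ in a direction $\widetilde W$ is
\[
n_l^{-1/2}G\widetilde WGG'P+n_r^{-1/2}GG'\widetilde WG'P .
\]
So $\|\Phi\|_{\HS}+\|D\Phi\|_{\HS}\prec\sqrt n\,\eta^{-3/2}$.

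For a GOE matrix $\widetilde W$ and fixed matrices $X,Y$, we have $\E\Tr(\widetilde WX\widetilde WY)=\Tr X\Tr Y+\Tr X^TY$. We use this to compute the divergence of $\Phi$, and (\ref{meyer}) gives
\[
\Tr W\Phi=\frac{\Tr G\,\Tr GG'+\Tr G^2G'}{\sqrt{n_l}}+\frac{\Tr GG'\,\Tr PG'+\Tr G'GG'P}{\sqrt{n_r}}+O_\prec\big(\sqrt n\,\eta^{-3/2}\big).
\]
By the Cauchy--Schwarz inequality, $\Tr G^2G'$ and $\Tr G'GG'P$ are $O_\prec(n\eta^{-3/2})$. Since $n^{-1}\eta^{-3/2}=n^{-1/10}$, we arrive at
\[
(z-g_1-g_2)\,\mathcal G=g_2+O_\prec(n^{-1/10}).
\]
The number $z-w-\rho w'=1/w-\rho w'$ has modulus at least $1-\rho$. This proves (b) for fixed $z,z'$. A polynomial grid and continuity make the bound simultaneous.
\end{proof}

\begin{proof}[Proof of (c)]
We integrate by parts against the eigenvalue density, which is proportional to $\prod_{b<b'}|\lambda_b-\lambda_{b'}|\exp(-\sum_b\lambda_b^2/4)$. Put
\[
f(x)=\frac x{x^2+\delta^2},\qquad \phi_b=\sum_{b'\ne b}f(\lambda_b-\lambda_{b'}),\qquad Y=\sum_{b\ne b'}\Big(1+\frac{(\lambda_b-\lambda_{b'})^2}{\delta^2}\Big)^{-2}\ge \frac{N_\delta}4 .
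\]
For integers $k\ge0$ we have $\E[Y^k\mathcal D]=-k\,\E[Y^{k-1}\phi\cdot\nabla Y]$, where
\[
\mathcal D=\sum_b\Big[\partial_b\phi_b+\phi_b\Big(\sum_{b'\ne b}\frac1{\lambda_b-\lambda_{b'}}-\frac{\lambda_b}2\Big)\Big].
\]

The terms of $\mathcal D$ that come from $-\lambda_b/2$ sum to at least $-n^2/4$, since $xf(x)\le1$. The other terms involving two eigenvalues sum to $2Y/\delta^2$, since $f'(x)+f(x)/x=2\delta^2(x^2+\delta^2)^{-2}$. Three eigenvalues with successive distances $s$ and $s'$ contribute
\[
\frac{(s+s')^2f(s+s')-s^2f(s)-s'^2f(s')}{ss'(s+s')} .
\]
This is nonnegative, because $xf(x)$ increases for $x>0$. Therefore $\mathcal D\ge2Y/\delta^2-n^2/4$. The case $k=0$ gives $\E Y\le n^2\delta^2/8$, which proves the first assertion.

By (\ref{rigidity}), every interval of length $n^{-1/2}$ contains $O_\prec(1)$ of the $\lambda_b$. This proves the second assertion for $\delta\ge n^{-1/2}$. For smaller $\delta$ it gives $\max_b|\phi_b|\prec1/\delta$. We always have $\sum_b|\partial_bY|\le CY/\delta$, $|\phi_b|\le n/\delta$ and $Y\le n^2$. So, for fixed $k$ and $\epsilon$,
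\[
\E Y^{k+1}\le(n^2\delta^2+n^\epsilon)\,\E Y^k+1 .
\]
Induction on $k$ and Markov's inequality give $Y\prec n^2\delta^2$ for $\delta\ge1/n$.
\end{proof}

\section{Appendix 3}

This appendix contains the proof of Proposition \ref{prop-crude}.

For $T\ge n^{1/100}$, let $\Omega_T$ be the set of symmetric $n\times n$ matrices for which $\|W\|_{\HS}^2\le n^3T$, all eigenvalue gaps of each $W_l$ are at least $e^{-T}$, and $\Gamma\ge e^{-T}$. Put
\[
\chi(W)=\big(1-e^{4T}\operatorname{dist}_{\HS}(W,\Omega_T)\big)_+ .
\]
By first order perturbation theory, the three conditions hold on the support of $\chi$ up to a factor of two. Let $\nu_T$ be the image under $\Lambda$ of the GOE measure weighted by $\chi$. Then $\nu_T\le\sP_n$ and $\|\sP_n-\nu_T\|_{\TV}\le\Prob(\Omega_T^c)$.

The derivative of $\lambda_{a'}$ along the vector field $\sum_b(\Gamma^{-1})_{ab}\,u_bu_b^T$ is $\delta_{aa'}$. On the support of $\chi$, this field and its first derivatives are bounded by $e^{CT}$. Gaussian integration by parts gives
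\[
\Big|\int\partial_af\,d\nu_T\Big|\le e^{CT}\|f\|_\infty,\qquad f\in C_c^1(\R^N).
\]
So $\nu_T$ has a Lebesgue density $\varrho_T$ of bounded variation, with
\begin{equation}\label{BV}
\int|\nabla\varrho_T|\le e^{CT}.
\end{equation}

\begin{proof}[Proof of (a)]
Take $T=n^{1/100}$. Then $\Prob(\Omega_T^c)$ is negligible, by (\ref{elliptic}) and Proposition \ref{prop-three}(c). By equivariance, $\sP_{n,t_0}$ is the law of $\Psi_Z(\Lambda)$, where $\Psi_Z(\lambda)$ denotes the spectra of
\[
\sqrt{1-t_0}\,\diag\lambda+\sqrt{t_0}\,A(\diag\lambda)^{1/2}Z .
\]
At a negligible cost we may fix $Z$ with $|Z|\le n^2$.

The support of $\nu_T$ lies in the convex set of ordered vectors with $|\lambda|\le n^2$ and gaps at least $e^{-T}/2$. On this set, (\ref{Abounds}) and first order perturbation theory bound $\Psi_Z-\mathrm{id}$ and its derivative by $e^{CT}\sqrt{t_0}\le t_0^{1/3}$. Extend $\Psi_Z-\mathrm{id}$ to $\R^N$ by composing it with the nearest point projection. Then $\Psi_Z$ is a bi-Lipschitz bijection, and
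\[
\|(\Psi_Z)_*\nu_T-\nu_T\|_{\TV}=\int\big|\varrho_T-(\varrho_T\circ\Psi_Z)\det D\Psi_Z\big|\le Ct_0^{1/3}\Big(N+\int|\nabla\varrho_T|\Big).
\]
For a smooth density, the inequality follows by integrating along the maps $\mathrm{id}+s(\Psi_Z-\mathrm{id})$, $0\le s\le1$, whose Jacobians are $1+O(Nt_0^{1/3})$. The general case follows by mollification. By (\ref{BV}), the bound is negligible.
\end{proof}

\begin{proof}[Proof of (b)]
Take $T=s/n^5\ge n^{10}$. Let $\mathcal J(W)$ be the Gram determinant of the $N$ matrices $W_l^k$, $0\le k<n_l$, extended by zeros. It is a polynomial in the entries of $W$, and
\[
\mathcal J=\det\Gamma\ \prod_l\prod_{\substack{a,a'\in\cI_l\\ a<a'}}(\lambda_a-\lambda_{a'})^2 .
\]
In particular, its degree is at most $dn^2$. With probability at least $1/2$, we have $\Gamma\ge\kappa/2$ and all gaps exceed $n^{-2}$. Hence $\E\mathcal J\ge e^{-n^3}$.

If $\|W\|_{\HS}^2\le n^3T$ and $\Gamma$ has an eigenvalue below $e^{-T}$, then $\mathcal J\le e^{-T}d^N(4n^3T)^{dn^2}\le e^{-T/2}$. We combine (\ref{cw}) with Proposition \ref{prop-three}(c) and the Gaussian tail of $\|W\|_{\HS}$, and obtain
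\[
\Prob(\Omega_T^c)\le e^{-T/n^3}.
\]

The normalizing constant of the explicit density of $\sQ_n$ is at most $e^{n^3}$. So this density is at least $e^{-n^4T}$ on the support of $\nu_T$. The part of $S$ in that support therefore has Lebesgue measure at most $e^{(n^4-n^5)T}$. By (\ref{BV}) and the Sobolev inequality, $\|\varrho_T\|_{N/(N-1)}\le e^{CT}$. H\"older's inequality now gives
\[
\nu_T(S)\le e^{CT+(n^4-n^5)T/N}\le e^{-T}.
\]
Thus $\sP_n(S)\le e^{-T}+e^{-T/n^3}\le2e^{-s/n^8}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AA} E. Attal, R. Allez. \emph{Interlacing eigenvectors of large Gaussian matrices.} arXiv:2409.17086.

\bibitem{BCEHK} Z. Bao, G. Cipolloni, L. Erd\H os, J. Henheik, O. Kolupaiev. \emph{Decorrelation transition in the Wigner minor process.} arXiv:2503.06549.

\bibitem{BK} F. Benaych-Georges, A. Knowles. \emph{Lectures on the local semicircle law for Wigner matrices.} arXiv:1601.04055.

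\bibitem{B} A. Borodin. \emph{CLT for spectra of submatrices of Wigner random matrices.} Mosc. Math. J. 14(1): 29--38, 2014.

\bibitem{CW} A. Carbery, J. Wright. \emph{Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$.} Math. Res. Lett. 8: 233--248, 2001.

\bibitem{Ch} S. Chatterjee. \emph{Fluctuations of eigenvalues and second order Poincar\'e inequalities.} Probab. Theory Relat. Fields 143: 1--40, 2009.

\bibitem{CG} S. Chatterjee, J. Galkowski. \emph{Arbitrarily small perturbations of Dirichlet Laplacians are quantum unique ergodic.} J. Spectr. Theory 8: 909--947, 2018.

\bibitem{DS} K. Davidson, S. Szarek. \emph{Local operator theory, random matrices and Banach spaces.} Handbook of the Geometry of Banach Spaces, Vol. I, 317--366, North-Holland, 2001.

\bibitem{DP} I. Dumitriu, E. Paquette. \emph{Spectra of overlapping Wishart matrices and the Gaussian free field.} arXiv:1410.7268.

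\bibitem{EYY} L. Erd\H os, H.-T. Yau, J. Yin. \emph{Rigidity of eigenvalues of generalized Wigner matrices.} Adv. Math. 229: 1435--1515, 2012.

\bibitem{Ja} S. Janson. \emph{Random regular graphs: asymptotic distributions and contiguity.} Combin. Probab. Comput. 4: 369--405, 1995.

\bibitem{Jo} K. Johansson. \emph{On fluctuations of eigenvalues of random Hermitian matrices.} Duke Math. J. 91(1): 151--204, 1998.

\bibitem{K} O. Kolupaiev. \emph{Spectral independence of almost fully correlated random matrices.} arXiv:2503.21472.

\bibitem{LNP} M. Ledoux, I. Nourdin, G. Peccati. \emph{Stein's method, logarithmic Sobolev and transport inequalities.} Geom. Funct. Anal. 25: 256--306, 2015.

\bibitem{LRS} L. Li, M. Reed, A. Soshnikov. \emph{Central limit theorem for linear eigenvalue statistics for submatrices of Wigner random matrices.} arXiv:1504.05933.

\bibitem{Me} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups.} Cambridge University Press, 2019.

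\bibitem{NNP} I. Nourdin, D. Nualart, G. Poly. \emph{Absolute continuity and convergence of densities for random vectors on Wiener chaos.} Electron. J. Probab. 18, no. 22, 2013.

\bibitem{Nu} D. Nualart. \emph{The Malliavin Calculus and Related Topics.} Second edition, Springer, 2006.

\bibitem{OMH} A. Onatski, M. Moreira, M. Hallin. \emph{Asymptotic power of sphericity tests for high-dimensional data.} Ann. Statist. 41: 1204--1231, 2013.

\end{thebibliography}
\end{document}
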